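\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\Priv}{\mathrm{Priv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rep}{\mathrm{rep}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Description Length, Private Learning, and Low-Degree Polynomials}
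\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Katzhendler showed that Approximate Description Length (ADL) nearly coincides with log-covering numbers for real valued functions, and that this relation fails for vector valued ones. The vector valued case is the one used in the analysis of deep networks, and it was left without a characterization.

We characterize ADL in every output dimension. Up to universal constants and an additive logarithm, it is the amortized sample complexity of learning the class from linear measurements under pure differential privacy. For subsets of $\reals^d$ no amortization is needed. We also show that ADL cannot be read off from distances. For every norm on $\reals^d$ there are two sets with the same distances up to a factor of $4$, one with ADL $O(\log d)$ and the other with ADL $2^{\Omega(\sqrt{\log d})}$. The first is built from low-degree polynomials and the second is random.
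\end{abstract}

\section{Introduction}

Approximate Description Length counts the bits needed to communicate an unbiased, low variance estimate of a hypothesis. Daniely and Granot \cite{DG19} introduced it to prove a sample complexity bound of $\tilde O(dR^2/\epsilon^2)$ for smooth networks of constant depth and width $d$, whose weight matrices have spectral norm $O(1)$ and Frobenius norm at most $R$. It was later applied to two-layer networks with Lipschitz activations \cite{DG24}, and a related compression technique underlies the recent bounds of Shamir \cite{Shamir26}. The strength of ADL lies in its treatment of vector valued functions. The variance is bounded in each direction separately, and such a guarantee passes from one layer to the next.

Daniely and Katzhendler \cite{DK22} asked what this quantity measures. For real valued classes they found that ADL of order $n$ is almost the same as log-covering numbers of order $n/\epsilon^2$. For vector valued classes they showed that this relation holds in no norm, already when the domain is a single point. Two questions remain. Is there a learning problem whose sample complexity is always given by ADL? And is ADL determined by covering numbers through some other relation?

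We answer the first question positively. The learner sees linear measurements $\inner{u,h(x)}$ of the target, and must be differentially private. The equivalence holds for every bounded class, with constants that do not depend on the dimension. In particular unbiasedness, which appears nowhere in the learning problem, is forced by it.

We answer the second question negatively. ADL is invariant under rigid motions, but we show that distorting distances by a factor of $1+o(1)$ can raise it from $n$ to $2^{\Omega(\sqrt n)}$. With distortion $4$, the same happens in every norm.

\subsection{Notation}
We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$. The logarithm $\log$ is binary, while the divergence $\KL$ and the mutual information $I(\cdot\,;\cdot)$ use $\ln$.

ADL is defined through restrictions to finite samples. We therefore fix a domain $\XX$ of finite size $m$ and a nonempty bounded class $\HH\subset(\reals^d)^\XX$. When $m=1$ we regard $\HH$ as a subset of $\reals^d$. Functions $\XX\to\reals^d$ are identified with vectors in $\reals^{md}$, and $\|\cdot\|$ and $\inner{\cdot,\cdot}$ are the unnormalized Euclidean norm and inner product.

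For a positive semidefinite (PSD) matrix $\Lambda$ let $\|w\|_\Lambda^2=w^\top\Lambda w$. Let $\cs$ be the set of tuples $\Sigma=(\Sigma(x))_{x\in\XX}$ of PSD $d\times d$ matrices whose traces sum to $1$, and put $\|f\|_\Sigma^2=\sum_x\|f(x)\|^2_{\Sigma(x)}$. For a random function $f$,
\begin{equation}\label{eq:forms}
\max_{\Sigma\in\cs}\E\|f\|_\Sigma^2=\max_{x\in\XX,\;u\in\sphere^{d-1}}\E\inner{u,f(x)}^2 .
\end{equation}

\subsection{Covering Numbers, Generalization and Private Learning}

For $A\subset\reals^d$ and a norm $\|\cdot\|_L$, the covering number $\NN_L(A,\epsilon)$ is the least number of $L$-balls of radius $\epsilon$ that cover $A$. For a loss $\ell$, a distribution $\DD$ and a sample $S$, the representativeness $\rep_\DD(S,\HH)=\sup_{h\in\HH}\ell_\DD(h)-\ell_S(h)$ is the largest gap between expected and empirical loss.

We next define the learning problem. A \emph{learner} is a randomized map from $s$ examples $(x,u,y)\in\XX\times\sphere^{d-1}\times\reals$ to a function $z:\XX\to\reals^d$, not necessarily in $\HH$. It is \emph{private} if replacing one example changes the probability of any event by a factor of at most $e$. This is pure differential privacy \cite{DMNS06,KLNRS11}. For a distribution $\nu$ on $\XX\times\sphere^{d-1}$ let
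\[
\err_{\nu,h}(z)=\Pr_{(x,u)\sim\nu}\big(|\inner{u,z(x)-h(x)}|>1\big).
\]

\begin{definition}[Private sample complexity]
$\Priv(\HH)$ is the least $s\ge1$ for which there is a private learner with the following property. For every $h\in\HH$ and every $\nu$, given $s$ independent examples $(x,u,\inner{u,h(x)})$ with $(x,u)\sim\nu$, its output satisfies $\err_{\nu,h}(z)\le 1/10$ with probability at least $3/4$.
\end{definition}

For $d=1$ this is private regression. For $m=1$ it is private linear regression with parameter set $\HH$. To amortize over several tasks, we let $\HH^k$ be the class of functions from $\XX^k$ to $\reals^{dk}$ of the form
\[
(x_1,\ldots,x_k)\mapsto(h_1(x_1),\ldots,h_k(x_k)),\qquad h_1,\ldots,h_k\in\HH .
\]

\subsection{Approximate Description Length}

\begin{definition}[ADL, following \cite{DG19}]
A random function $z$ is a \emph{$\sigma$-estimator} of $h$ if $\E z=h$ and $\E\inner{u,z(x)-h(x)}^2\le\sigma^2$ for all $x\in\XX$ and $u\in\sphere^{d-1}$. A \emph{$(\sigma,n)$-compressor} for $\HH$ consists of a randomized encoder and a deterministic decoder. The encoder maps each $h\in\HH$ to a binary string of expected length at most $n$, whose decoding is a $\sigma$-estimator of $h$. $\ADL(\HH)$ is the infimum of those $n$ for which a $(1,n)$-compressor exists.
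\end{definition}

In \cite{DK22} the variance is bounded only on average over $x\sim\DD$. The two definitions agree when $m=1$, which is the setting of the high dimensional separations of \cite{DK22}, and of ours. On larger domains we keep the original definition.\footnote{For large $d$ the averaged variant does not imply the multi-dimensional covering bound stated in \cite{DK22}. The class $x\mapsto y_xe_x$ on $\XX=[d]$, where $y\in\{\pm1\}^d$, has $\ell_\infty$ log-covering numbers $\Omega(d)$ at a constant scale. Yet $O(\log d)$ bits give an unbiased estimate whose averaged variance is at most $2$ in each direction. Draw $x$ with probability $p(x)=\DD(x)/2+1/(2d)$, send $(x,y_x)$, and decode $y_xe_x/p(x)$ at $x$ and $0$ elsewhere.}

We use two known facts \cite{DG19,DK22}. By averaging independent copies, a $(\sigma,n)$-compressor gives $\ADL(\HH)\lesssim(\sigma^2+1)(n+1)$. By random sketching, a Euclidean ball of constant radius in $\reals^N$ has ADL $O(\log(2N))$.

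Our results are cleanest when bits are replaced by information. By channel simulation \cite{HJMR10}, this essentially amounts to letting the encoder and the decoder share random bits.

\begin{definition}
$\ADL^*(\HH)$ is the infimum of $\sup_{h\in\HH}\KL(P_h\|Q)$ over all distributions $Q$ on $(\reals^d)^\XX$ and all families $(P_h)_{h\in\HH}$ in which $P_h$ is the law of a $1$-estimator of $h$.
\end{definition}

The following analogue of Newman's theorem \cite{Newman91} shows that little changes. Its proof has to preserve exact unbiasedness.

\begin{theorem}\label{thm:seed}
$\ADL^*(\HH)\lesssim\ADL(\HH)+1\lesssim\ADL^*(\HH)+\log(2md)$.
\end{theorem}

\subsection{Our Contribution: ADL vs Private Learning and Covering Numbers}

We begin with subsets of $\reals^d$, where the equivalence of \cite{DK22} was shown to fail.

\begin{theorem}\label{thm:point}
For every bounded $\HH\subset\reals^d$ we have $\Priv(\HH)\asymp\ADL^*(\HH)+1$. Hence
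\[
\Priv(\HH)\lesssim\ADL(\HH)+1\lesssim\Priv(\HH)+\log(2d).
\]
\end{theorem}

This statement cannot hold on larger domains, since an unbiased estimator has to account for fluctuations below the learner's accuracy. For example, the zero function learns $\{\pm1\}^\XX$, whose ADL is $\Omega(m)$. Our main result shows that amortization removes this obstacle, and that there is no other.

\begin{theorem}\label{thm:main}
For every finite $\XX$, every $d$ and every bounded $\HH\subset(\reals^d)^\XX$,
\[
\ADL^*(\HH)\;\lesssim\;\liminf_{k\to\infty}\frac{\Priv(\HH^k)}{k}\;\le\;\limsup_{k\to\infty}\frac{\Priv(\HH^k)}{k}\;\lesssim\;\ADL^*(\HH).
\]
\end{theorem}

Unbiasedness emerges for the following reason. A measurement of $\HH^k$ may combine all $k$ tasks with weights $1/\sqrt k$. Independent noise then stays of constant size, whereas biases can add up to order $\sqrt k$.

The closest earlier results concern binary classes. There, pure private sample complexity is characterized by the representation dimension of Beimel, Nissim and Stemmer \cite{BNS19}, which Feldman and Xiao \cite{FX15} identified with one-way communication complexity. As in that line of work, we use the exponential mechanism \cite{MT07} in one direction and group privacy in the other. The new step is to turn a learner that may be biased, and arbitrarily wrong on a tenth of the measurements, into an unbiased estimator with bounded variance at every point and in every direction. It borrows from the proof of the Nikishin--Maurey factorization theorem \cite{Maurey74} and from direct sum arguments in information complexity \cite{CSWY01,BR11}. For other work on private regression see \cite{Golowich21,CLRS25}.

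We turn to covering numbers. The impossibility theorem of \cite{DK22} concerns one relation, $\log\NN_L(\HH,\epsilon)\le\ADL(\HH)/\epsilon^2$, and it leaves a natural candidate untouched. For $\HH\subset\reals^d$, sending a nearest point of a Euclidean cover and applying Lemma \ref{lem:basic} below gives
\begin{equation}\label{eq:guess}
\ADL^*(\HH)\lesssim\inf_{r>0}\big(r^2+\log\NN_2(\HH,r)\big).
\end{equation}
This is tight up to logarithms for the rotated cubes used in \cite{DK22}, and one might expect it to be tight in general. The next theorem refutes this. Call a norm \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates, as every $\ell_p$ norm is.

\begin{theorem}\label{thm:symmetric}
Let $d=2^{t^2}$ with $t\to\infty$. There are finite sets $A,B\subset\reals^d$, and a bijection between them that preserves distances up to a factor of $1+o(1)$ in all symmetric norms simultaneously, such that
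\[
\ADL(A)\lesssim\log d\qquad\text{and}\qquad\ADL(B)\gtrsim2^{\sqrt{\log d}} .
\]
\end{theorem}

No other norm does better.

\begin{theorem}\label{thm:norm}
For every sufficiently large $d$ and every norm $\|\cdot\|_L$ on $\reals^d$, there are $\Delta>0$ and finite sets $A,B\subset\reals^d$ of equal size with the following properties. Within each set, all $L$-distances between distinct points lie in $(\Delta/4,\Delta]$, and
\[
\ADL(A)\lesssim\log d\qquad\text{while}\qquad\ADL(B)\gtrsim\frac{2^{\sqrt{\log d}}}{\log d}.
\]
There is also such a pair with $\ADL(A)\lesssim d^{1/4}\log d$ and $\ADL(B)\gtrsim d^{1/2}/\log d$.
\end{theorem}

In particular, $\NN_L(A,8\epsilon)\le\NN_L(B,\epsilon)$ and $\NN_L(B,8\epsilon)\le\NN_L(A,\epsilon)$ for all $\epsilon$. So no entropy integral, chaining functional, or other quantity that is stable under bounded distortion approximates ADL within a factor of $d^{0.24}$. By Theorem \ref{thm:point}, the same is true of the sample complexity of private linear regression.

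Finally, privacy cannot be dropped from our characterization. The classes on which \cite{DK22} found ADL to be loose were specially constructed. For any Lipschitz loss with a moderately large label space, a random set already has this property.

\begin{theorem}\label{thm:nonprivate}
Let $b\ge1$ and let $d$ be sufficiently large. Let $\ell:\reals^d\times\YY\to[0,1]$ be $1$-Lipschitz in the Euclidean norm. Suppose that there is $\YY_0\subset\YY$ of size at most $\exp(d^b)$ such that every $\ell(\cdot,y)$ is within $1/d$ of some $\ell(\cdot,y')$, $y'\in\YY_0$, on the ball of radius $d$. Then there is $B\subset\reals^d$ with $\ADL(B)\gtrsim d^{1/3}$ such that for all $\DD$ and $s$,
\[
\E_{S\sim\DD^s}\rep_\DD(S,B)\lesssim\sqrt{\frac{b\log(ds)}{s}} .
\]
\end{theorem}

For instance, the loss $\min(1,|\inner{u,z}-y|)$ with label $(u,y)$ satisfies the assumption with $b=2$.

All of these results are information theoretic, and we make no claims about running time. We do not know whether the gaps in Theorems \ref{thm:symmetric} and \ref{thm:norm} are the largest possible.

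\section{ADL and Information}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:basic}
For each $h\in\HH$ let $z_h$ be a random function with law $P_h$, and suppose that $\KL(P_h\|Q)\le n$ for all $h$.
\begin{enumerate}
\item Averaging $k$ independent copies of $z_h$ divides all variances by $k$, and gives laws of divergence at most $kn$ from a common distribution.
\item If $\|\E z_h-h\|\le b$ and $\mathrm{Var}\inner{u,z_h(x)}\le v$ for all $h$, $x$ and unit $u$, then $\ADL^*(\HH)\le\lceil v+1\rceil(n+b^2/2)$.
\item If $P_h(E)\ge1/2$ then $Q(E)\ge e^{-2n}/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divergence is additive over products and does not increase under maps. This gives item 1. For item 2, add to $z_h$ an independent Gaussian $N(h-\E z_h,I_{md})$. The sum is a $\sqrt{v+1}$-estimator of $h$, and its divergence from $Q*N(0,I_{md})$ is at most $n+b^2/2$. Now apply item 1. For item 3, passing to the indicator of $E$ gives $n\ge P_h(E)\ln(1/Q(E))-\ln2$.
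\end{proof}

Taking $z_h=0$ in item 2 shows that $\ADL^*(\HH)$ is finite. We will use the minimax theorem in the following form.

\begin{lemma}\label{lem:minimax}
Let $\Theta$ be a compact convex subset of a Euclidean space. Let $\mathcal F$ be a family of affine functions on $\Theta$, such that every finite convex combination of members of $\mathcal F$ is pointwise at least some member of $\mathcal F$. If for every $\theta\in\Theta$ some $f\in\mathcal F$ has $f(\theta)<c$, then some $f\in\mathcal F$ has $f<c$ on all of $\Theta$.
\end{lemma}

\begin{proof}
By compactness there are $f_1,\ldots,f_r\in\mathcal F$ with $\max_\theta\min_if_i(\theta)<c$. By the minimax theorem, some convex combination of them is smaller than $c$ on $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seed}}

\begin{proof}
Give each binary string of length $l$ the probability $2^{-2l-1}$. A random string of expected length $n$ has divergence at most $(2n+1)\ln2$ from this distribution. Applying the decoder proves the first inequality.

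For the second, let $n=\ADL^*(\HH)+1$, and take $1$-estimators with $\KL(P_h\|Q)\le n$. Consider the subsets of $\reals^{md}$ on which a polynomial of degree at most two is negative. They form a class of VC dimension at most $(md+1)^2$. By the $\epsilon$-net theorem \cite{HW87,BEHW89}, for a class of VC dimension $V$ there are $O((V/\eta)\log(2/\eta))$ points that meet every member of measure at least $\eta$. So for each integer $j\ge0$ there is a set $C_j$, with $\log|C_j|\lesssim j+\log(2md)$, that meets every such subset of $Q$-measure at least
\[
\eta_j=\frac{e^{-j}2^{-j-1}}{m+9}.
\]
The sets $C_j$ do not depend on $h$.

Fix $h$, draw $z\sim P_h$, and let $J=\lceil\max(0,\ln\frac{dP_h}{dQ}(z))\rceil$. Since $t\ln(1/t)\le1/e$, we have $\E J\le n+1/e+1\le3n$. Fix $a\in\reals^{md}$ with $\|a\|\le1$ and $\Sigma\in\cs$, and set
\[
\phi(z)=\inner{a,z-h}+\|z-h\|_\Sigma^2,\qquad F=\phi(z)+\frac J{3n}.
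\]
Then $\E F\le2$. Also $F\ge\inner{a,z-h}$, which has mean zero and variance at most $(\sum_x\|a(x)\|)^2\le m$. By Cauchy--Schwarz,
\[
1\le\E(3-F)_+\le\sqrt{(9+m)\Pr(F<3)} .
\]
Hence $\Pr(F<3,\,J=j)\ge2^{-j-1}/(m+9)$ for some $j$. When $J=j$ the density $dP_h/dQ$ is at most $e^j$. Therefore $\{\phi<3-j/(3n)\}$ has $Q$-measure at least $\eta_j$, and so it contains a point of $C_j$.

Apply Lemma \ref{lem:minimax} to finitely supported distributions on pairs $(j,c)$ with $c\in C_j$. We get one such distribution for which
\[
\E\Big[\inner{a,c-h}+\|c-h\|_\Sigma^2+\frac j{3n}\Big]<3\qquad\text{for all }\|a\|\le1\text{ and }\Sigma\in\cs .
\]
Thus $\E j\le9n$ and $\|\E c-h\|\le3$, and by \eqref{eq:forms} the variance of $c$ is at most $3$ at every point and in every direction.

The encoder sends $(j,c)$, which takes $O(n+\log(2md))$ bits in expectation. It also sends an independent $1$-estimator of $h-\E c$, viewed as a vector in the ball of radius $3$ in $\reals^{md}$. This takes $O(\log(2md))$ bits. The sum of the two is a $2$-estimator of $h$, and averaging completes the proof.
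\end{proof}

\section{ADL and Private Learning}

\subsection{From Estimators to Learners and Back}

\begin{lemma}\label{lem:upper}
$\Priv(\HH)\lesssim\ADL^*(\HH)+1$.
\end{lemma}

\begin{proof}
Let $n=240(\ADL^*(\HH)+1)$. By Lemma \ref{lem:basic} there are unbiased estimators of variance at most $1/240$ with $\KL(P_h\|Q)\le n$. For a sample $S$ of size $s$, let $M_S(z)$ be the number of examples with $|\inner{u,z(x)}-y|>1$. The learner draws $z$ from the density $e^{-M_S(z)/2}/Z_S$ with respect to $Q$. Replacing an example changes both the numerator and the normalizer $Z_S$ by a factor of at most $e^{1/2}$, so the learner is private.

Fix $h$ and $\nu$. By Chebyshev's inequality, $\E_S\E_{P_h}M_S\le s/240$. So with probability at least $7/8$ we have $\E_{P_h}M_S\le s/30$. In that case Jensen's inequality gives
\[
Z_S\ge\exp\big(-\KL(P_h\|Q)-\tfrac12\E_{P_h}M_S\big)\ge e^{-n-s/60}.
\]
On the other hand, every $z$ with $\err_{\nu,h}(z)>1/10$ satisfies
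\[
\E_Se^{-M_S(z)/2}\le\Big(1-\frac{1-e^{-1/2}}{10}\Big)^s\le e^{-s/30}.
\]
The learner therefore fails with probability at most $1/8+e^{n-s/60}$. This is at most $1/4$ once $s\ge60(n+3)$.
\end{proof}

In the other direction, we use random signs to make a learner control any quadratic forms that we choose.

\begin{lemma}\label{lem:test}
Let $s=\Priv(\HH)$. There is a distribution $Q$ with the following property. For every $h\in\HH$ and all PSD matrices $(\Lambda_x)_{x\in\XX}$, there is a distribution $P\le2e^sQ$ of bounded support such that for $P$-almost every $z$, at least a third of the points $x\in\XX$ satisfy
\begin{equation}\label{eq:good}
\|z(x)-h(x)\|^2_{\Lambda_x}\le4\tr\Lambda_x .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be the law of the learner's output on an arbitrary fixed sample. Replacing the examples one at a time shows that the law of the output on any sample is at most $e^sQ$.

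Define $\nu$ as follows. Draw $x$ uniformly. If $\Lambda_x=0$, then \eqref{eq:good} is automatic and we let $u$ be arbitrary. Otherwise, write $\Lambda_x/\tr\Lambda_x=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$. Let $u=\sum_j\xi_j\sqrt{\lambda_j}\,v_j$, where the $\xi_j$ are independent uniform signs. This is a unit vector.

Suppose that \eqref{eq:good} fails at $x$, and let $Y=\inner{u,z(x)-h(x)}^2$. Taking expectations over the signs, $\E Y>4$ and $\E Y^2\le3(\E Y)^2$. The Paley--Zygmund inequality gives $\Pr(Y>1)\ge(3/4)^2/3=3/16$. So if $\err_{\nu,h}(z)\le1/10$, then \eqref{eq:good} fails on at most an $8/15$ fraction of $\XX$.

Run the learner on $h$ and $\nu$. With probability at least $1/2$, its output has error at most $1/10$ and lies in a sufficiently large fixed ball. Let $P$ be the law of the output conditioned on this event.
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}

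\begin{proof}
Let $s=\Priv(\HH)$. By Lemma \ref{lem:upper} and Theorem \ref{thm:seed}, it is enough to show that $\ADL^*(\HH)\lesssim s$.

Take $Q$ from Lemma \ref{lem:test} and fix $h$. The distributions $P\le2e^sQ$ of bounded support form a convex set. Since the domain is a single point, for every $\Sigma\in\cs$ one of them has $\E_P\|z-h\|_\Sigma^2\le4$. By Lemma \ref{lem:minimax}, one of them, $P_h$, has $\E\inner{u,z-h}^2\le5$ for all unit $u$. Its variance is at most $5$ in every direction, its mean is within $\sqrt5$ of $h$, and $\KL(P_h\|Q)\le s+\ln2$. Lemma \ref{lem:basic} gives $\ADL^*(\HH)\le6(s+\ln2+5/2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Concatenating independent $1$-estimators of $h_1,\ldots,h_k$ gives a $1$-estimator of the corresponding member of $\HH^k$. Hence $\ADL^*(\HH^k)\le k\,\ADL^*(\HH)$, and the last inequality of the theorem follows from Lemma \ref{lem:upper}.

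For the first inequality we have to remove the bias, and we have to handle the points at which the learner is wrong. The idea is that a dense subset of $\XX^k$ has nearly uniform marginals in most coordinates. So $o(k)$ tuples on which the learner is right suffice to estimate a typical $h_i$ at \emph{every} point, and pointing to them costs only $o(k)$ information.

Fix $K>\liminf_k\Priv(\HH^k)/k$ and $\eta>0$. Let $\HH_0\subset\HH$ be a finite set such that every member of $\HH$ is within Euclidean distance $\eta$ of it. A \emph{channel} consists of a distribution $Q$ and distributions $(P_h)_{h\in\HH_0}$ of bounded support with $\KL(P_h\|Q)<\infty$.

\begin{lemma}\label{lem:amortize}
Let $\pi$ be a distribution of full support on $\HH_0$. For each $h\in\HH_0$, fix $\Sigma_h\in\cs$ and $a_h\in\reals^{md}$ with $\|a_h\|\le1/\eta$. Then there is a channel with
\begin{equation}\label{eq:payoff}
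\E_{h\sim\pi}\Big[\E_{z\sim P_h}\big(\inner{a_h,z-h}+\|z-h\|_{\Sigma_h}^2\big)+\frac{\KL(P_h\|Q)}K\Big]<200 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\to\infty$ along values for which $s:=\Priv(\HH^k)\le Kk$. Let $M=\lceil\sqrt k\rceil$. We may assume that $M\ge m$.

\emph{The channel.} Draw $h_1,\ldots,h_k$ independently from $\pi$, and let $\bh\in\HH^k$ be the function that they define. Write $a_i=a_{h_i}$ and $\Sigma_i=\Sigma_{h_i}$. For $\bx\in\XX^k$ let $a(\bx)=(a_i(x_i))_{i\le k}\in\reals^{dk}$, and define a PSD matrix $\Lambda_\bx$ by
\[
\|w\|^2_{\Lambda_\bx}=\frac1k\sum_{i=1}^k\|w_i\|^2_{\Sigma_i(x_i)}+\frac{\eta^2}{mk}\inner{a(\bx),w}^2,\qquad w=(w_1,\ldots,w_k)\in\reals^{dk}.
\]
Since $\|a(\bx)\|^2\le k/\eta^2$, the average of $\tr\Lambda_\bx$ over $\XX^k$ is at most $2/m$.

Apply Lemma \ref{lem:test} to $\HH^k$, $\bh$ and $(\Lambda_\bx)$, and denote its reference distribution by $Q_k$. We get a random function $z$, together with the set $G\subset\XX^k$ on which \eqref{eq:good} holds. This set has density at least $1/3$. Draw $\bx^1,\ldots,\bx^M$ independently and uniformly from $G$, and define $z_i:\XX\to\reals^d$ by
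\[
z_i(x)=\frac mM\sum_{l:\;x_i^l=x}z(\bx^l)_i .
\]
Let $\iota$ be an independent uniform index in $[k]$. We let $Q$ be the law of $z_\iota$, and $P_h$ its law given $h_\iota=h$. These have bounded support, because $\bh$ takes finitely many values.

\emph{Information.} Let $W=(z,\bx^1,\ldots,\bx^M)$. Given $\bh$, the law of $W$ is at most $2e^s3^M$ times the product of $Q_k$ and the uniform distribution on $(\XX^k)^M$. This product does not depend on $\bh$, so $I(\bh;W)\le s+M\ln3+\ln2$. Each $z_i$ is a function of $W$, the $h_i$ are independent, and $h_\iota$ is independent of $\iota$. Therefore
\[
\E_{h\sim\pi}\KL(P_h\|Q)=I(h_\iota;z_\iota)\le\frac1k\sum_iI(h_i;W)\le\frac{I(\bh;W)}k\le K+o(1).
\]

\emph{Splitting the error.} From now on we condition on $\bh$ and $z$. All the bounds below are uniform in them. Let $e(\bx)=z(\bx)-\bh(\bx)$, and let $\E_G$ denote the average over $\bx\in G$. By \eqref{eq:good} and the density of $G$,
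\begin{equation}\label{eq:energy}
\E_G\|e(\bx)\|^2_{\Lambda_\bx}\le4\,\E_G\tr\Lambda_\bx\le\frac{24}m .
\end{equation}
Let $p_{i,x}\le3/m$ be the fraction of $\bx\in G$ with $x_i=x$. The count $T_{i,x}=|\{l:x_i^l=x\}|$ is binomial with parameters $M$ and $p_{i,x}$. We have $z_i-h_i=v_i+w_i$, where
\[
v_i(x)=\Big(\frac{mT_{i,x}}M-1\Big)h_i(x),\qquad w_i(x)=\frac mM\sum_{l:\;x_i^l=x}e(\bx^l)_i .
\]

\emph{The terms $v_i$.} Fix $x$. Under the uniform distribution on $\XX^k$, the $k$ functions $\bx\mapsto m\mathbf 1[x_i=x]-1$ are orthogonal and have squared norm at most $m$. The density of the uniform distribution on $G$ has squared norm at most $3$. So Bessel's inequality gives $\sum_i(mp_{i,x}-1)^2\le3m$. Also, the variance of $mT_{i,x}/M$ is at most $3m/M$. With $\beta=\sup_{h,x}\|h(x)\|$, we get
\[
\frac1k\sum_i\E\|v_i\|^2\le\beta^2m\Big(\frac{3m}k+\frac{3m}M\Big)=o(1).
\]
Hence the averages over $i$ of $\E\inner{a_i,v_i}$ and of $\E\|v_i\|_{\Sigma_i}^2$ are both $o(1)$.

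\emph{The bias of $w_i$.} By \eqref{eq:energy}, $\E_G\inner{a(\bx),e(\bx)}^2\le24k/\eta^2$. Thus
\[
\frac1k\sum_i\E\inner{a_i,w_i}=\frac mk\,\E_G\inner{a(\bx),e(\bx)}\le\frac{m\sqrt{24}}{\eta\sqrt k}=o(1).
\]

\emph{The second moment of $w_i$.} Let $f_{i,x}(\bx)=\mathbf 1[x_i=x]\,\|e(\bx)_i\|^2_{\Sigma_i(x)}$. By Cauchy--Schwarz and the independence of the $\bx^l$,
\begin{align*}
\E\|w_i(x)\|^2_{\Sigma_i(x)}&\le\frac{m^2}{M^2}\,\E\Big[T_{i,x}\sum_lf_{i,x}(\bx^l)\Big]\\
&=\frac{m^2}M\big(1+(M-1)p_{i,x}\big)\E_Gf_{i,x}\;\le\;4m\,\E_Gf_{i,x}.
\end{align*}
We sum over $x$, average over $i$ and apply \eqref{eq:energy}. This gives $\frac1k\sum_i\E\|w_i\|^2_{\Sigma_i}\le96$.

Since $\|v_i+w_i\|^2_{\Sigma_i}\le2\|v_i\|^2_{\Sigma_i}+2\|w_i\|^2_{\Sigma_i}$, the left hand side of \eqref{eq:payoff} is at most $2\cdot96+1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a channel and $h\in\HH_0$, let
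\[
\Phi_h=\frac{\|\E_{P_h}z-h\|}\eta+\max_{\Sigma\in\cs}\E_{P_h}\|z-h\|_\Sigma^2+\frac{\KL(P_h\|Q)}K .
\]
We mix channels by mixing $Q$ and each $P_h$ with the same weights. By the joint convexity of $\KL$, both $\Phi_h$ and the left hand side of \eqref{eq:payoff} are convex under mixing.

Fix $\pi$ of full support. The left hand side of \eqref{eq:payoff} is affine in $(a_h,\Sigma_h)_{h\in\HH_0}$, and its maximum over these variables is $\E_\pi\Phi_h$. So Lemmas \ref{lem:amortize} and \ref{lem:minimax} give a channel with $\E_\pi\Phi_h<200$. For arbitrary $\pi$, apply this to the average of $\pi$ and the uniform distribution. As $\Phi_h\ge0$, we get a channel with $\E_\pi\Phi_h<400$. A second application of Lemma \ref{lem:minimax}, now over $\pi$, gives one channel with $\Phi_h<400$ for every $h\in\HH_0$.

Assign to each $h\in\HH$ the distribution of a nearest member of $\HH_0$. The bias is at most $401\eta$, the variances are at most $400$, and the divergence is at most $400K$. By Lemma \ref{lem:basic}, $\ADL^*(\HH)\lesssim K+\eta^2$. Finally, let $\eta\to0$ and let $K$ decrease to the limit inferior.
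\end{proof}

\section{ADL and Covering Numbers}

Throughout this section the domain is a single point.

\subsection{Polynomials and Random Sets}

Let $q$ be a power of two that tends to infinity. We consider polynomials over $\F_q$ in $t$ variables and of total degree at most $D$, for two choices of the parameters:
\begin{equation}\label{eq:params}
t=D=\log q\qquad\text{or}\qquad t=2,\quad D=\lceil\sqrt{2q}\,\rceil .
\end{equation}
Let $N=q^t$. In both cases $\binom{D+t}t\ge q$, $D=o(q)$, $N\ge q^2$ and $\log^2N=o(q)$.

The next lemma uses restriction to a random line, a standard tool in the local decoding of polynomials \cite{BF90}. Just $D+1$ field elements reveal the values at $q$ pairwise independent points. A bound on the variance requires no more than pairwise independence.

\begin{lemma}\label{lem:poly}
There is a set $U\subset\{\pm1/\sqrt N\}^N$ of $2^q$ unit vectors, any two of which differ in $(1/2+o(1))N$ coordinates, such that $\ADL(\sqrt q\,U)\le(2t+D+1)\log q$.
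\end{lemma}

\begin{proof}
There are $q^{\binom{D+t}t}\ge2^q$ polynomials, and we fix $2^q$ of them. Index the coordinates by $p\in\F_q^t$. Choose independent uniform signs $\sigma(p,y)$ for $p\in\F_q^t$ and $y\in\F_q$, and let $U$ consist of the vectors
\[
w_f=\frac1{\sqrt N}\big(\sigma(p,f(p))\big)_{p\in\F_q^t}.
\]
By the Schwartz--Zippel lemma, distinct $f$ and $g$ differ at $N'\ge(1-D/q)N$ points. The number of coordinates in which $w_f$ and $w_g$ differ is binomial with parameters $N'$ and $1/2$. By Hoeffding's inequality, it is within $2\sqrt{qN}=o(N)$ of $N'/2$, except with probability $2e^{-8q}$. There are at most $4^q$ pairs, so we may fix signs for which this holds for all pairs.

To encode $\sqrt q\,w_f$, draw $p,v\in\F_q^t$ independently and uniformly. Send $p$, $v$ and the $D+1$ coefficients of $\tau\mapsto f(p+\tau v)$. This takes $(2t+D+1)\log q$ bits. The decoder now knows $f$ at all the points $p_\tau=p+\tau v$, and outputs
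\[
z=\frac1{\sqrt q}\sum_{\tau\in\F_q}Y_\tau,\qquad\text{where }Y_\tau=\sqrt N\,\sigma(p_\tau,f(p_\tau))\,e_{p_\tau}.
\]
The points $p_\tau$ are uniform, so $\E Y_\tau=w_f$ and $\E\inner{u,Y_\tau}^2=1$ for every unit $u$. They are also pairwise independent. Hence $\E z=\sqrt q\,w_f$ and $\mathrm{Var}\inner{u,z}\le1$.
\end{proof}

Random sets allow no such saving, and neither do their large subsets. Put $c_0=1/2048$.

\begin{lemma}\label{lem:random}
Let $48<r\le\sqrt N$ and $\Gamma\ge1$. Let $\mu$ be a distribution on $\reals^N$ such that
\[
\mu\{h:\inner{u,h}>\lambda\}\le\Gamma\exp\Big(-\frac{\lambda^2N}{2r^2}\Big)\qquad\text{for all unit }u\text{ and all }\lambda>0 .
\]
Draw $M\le e^{c_0r^2}/\Gamma$ independent points from $\mu$. With probability $1-o(1)$ as $N\to\infty$, every nonempty subset $B$ of these points, whose norms lie in $[r/2,2r]$, satisfies
\[
\ADL^*(B)\ge\frac12\ln\frac{|B|}{4N}.
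\]
\end{lemma}

\begin{proof}
For $h$ with $r/2\le\|h\|\le2r$, define
\[
E_h=\{z:\|z\|\le4\sqrt N,\ \inner{z,h}\ge r^2/4-4r\}.
\]
Let $z$ be a $1$-estimator of $h$. Since $\E\|z-h\|^2\le N$, we have $\|z-h\|\le2\sqrt N$ with probability at least $3/4$. By Chebyshev's inequality, $\inner{z-h,h}\ge-2\|h\|$ with probability at least $3/4$. So $z\in E_h$ with probability at least $1/2$.

We claim that with probability $1-o(1)$, every $z$ lies in $E_h$ for fewer than $N$ of the sampled points $h$. Take a $1$-net inside the ball of radius $4\sqrt N$, of size at most $(9\sqrt N)^N$. If $z\in E_h$, then a nearest net point $z'$ satisfies $\inner{z',h}\ge r^2/4-6r>r^2/8$. For a fixed $z'$, the assumption with $\lambda=r^2/(32\sqrt N)$ gives
\[
\mu\{h:\inner{z',h}>r^2/8\}\le\Gamma e^{-c_0r^2}\le1/M .
\]
The probability that $N$ of the samples fall in this set is at most $\binom MNM^{-N}\le1/N!$. As $(9\sqrt N)^N/N!\to0$, the claim follows.

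Now suppose that the points of $B$ have $1$-estimators with $\KL(P_h\|Q)\le n$. By Lemma \ref{lem:basic} and the claim,
\[
|B|\,e^{-2n}/4\le\sum_{h\in B}Q(E_h)\le N .\qedhere
\]
\end{proof}

By Theorem \ref{thm:seed}, these lower bounds pass to $\ADL$.

\subsection{Proof of Theorem \ref{thm:symmetric}}

\begin{proof}
Use the first choice in \eqref{eq:params}, so that $N=d$ and $q=2^{\sqrt{\log d}}$. Let $r=\sqrt q$ and $M=\lfloor e^{c_0q}\rfloor$. Let $A$ consist of $M$ points of $\sqrt q\,U$. By Lemma \ref{lem:poly}, $\ADL(A)\le(3t+1)t\lesssim\log d$.

Let $B$ consist of $M$ independent uniform points of $\{\pm r/\sqrt d\}^d$. By Hoeffding's inequality, Lemma \ref{lem:random} applies with $\Gamma=1$, and gives $\ADL(B)\gtrsim q$ with probability $1-o(1)$. As in the proof of Lemma \ref{lem:poly}, with probability $1-o(1)$ any two of these points differ in $(1/2+o(1))d$ coordinates.

Fix a symmetric norm, and let $\psi(j)$ be the norm of a vector with $j$ ones and $d-j$ zeros. Then $\psi(j)$ is nondecreasing. Also $\psi(j)/j$ is nonincreasing, since for $i<j$ the indicator of a $j$-set is $j/i$ times the average of the indicators of its $i$-subsets. Every distance between distinct points of $A$, or of $B$, equals $2r\psi(j)/\sqrt d$ for some $j=(1/2+o(1))d$. These values agree up to a factor of $1+o(1)$ that does not depend on the norm. So any bijection will do.
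\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}

In a general norm we cannot rely on the distances being concentrated. Instead, we arrange that the polynomial set is at least as spread out as the random one, and then pass to nearly equilateral subsets. For the second step we use a standard argument from metric Ramsey theory, see \cite{BLMN05}.

\begin{lemma}\label{lem:ramsey}
Consider a metric space with $M\ge2$ points, in which the ratio between the largest and the smallest positive distance is less than $2^J$, for an integer $J$. Then for some $\Delta>0$ it has a subset of size $M'=\lfloor M^{1/J}\rfloor$ whose positive distances lie in $(\Delta/4,\Delta]$.
\end{lemma}

\begin{proof}
Let $S_0$ be the whole space, $\Delta_0$ its diameter, and $\Delta_j=2^{-j}\Delta_0$. Given $S_j$ of diameter at most $\Delta_j$, take a maximal subset whose distances exceed $\Delta_j/4$. If it has at least $M'$ points, we are done. Otherwise, fewer than $M'$ balls of radius $\Delta_j/4$ cover $S_j$. So there is $S_{j+1}\subset S_j$ of diameter at most $\Delta_{j+1}$ with $|S_{j+1}|>|S_j|/M'$. If this happens $J$ times, then $|S_J|>1$, although the diameter of $S_J$ is below the smallest positive distance.
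\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Take either choice in \eqref{eq:params}, with the largest $q$ for which $2N\le d$. Then $q\asymp2^{\sqrt{\log d}}$ for the first choice, and $q\asymp\sqrt d$ for the second. It is enough to find sets with the required distances and with
\[
\ADL(A)\lesssim(t+D)\log q\qquad\text{and}\qquad\ADL(B)\gtrsim q/\log N .
\]

\emph{Choosing a subspace.} Restrict the norm to the first $2N$ coordinates. By John's theorem, it is within a factor of $\sqrt{2N}$ of $\|\cdot\|_\Lambda$ for some positive definite $\Lambda$. Pair the top $N$ eigenvectors of $\Lambda$ with the bottom $N$. In the plane of each pair, choose a unit vector $v$ for which $v^\top\Lambda v$ is the $N$-th largest eigenvalue. On the span of these vectors, $\|\cdot\|_\Lambda$ is a multiple of the Euclidean norm.

Identify this span isometrically with $\reals^N$. This does not affect ADL, since inclusions and orthogonal projections map $1$-estimators to $1$-estimators. After rescaling $\|\cdot\|_L$, we have
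\begin{equation}\label{eq:john}
\|v\|\le\|v\|_L\le\sqrt{2N}\,\|v\|\qquad\text{for all }v\in\reals^N .
\end{equation}

Let $r=\sqrt q$, and let $\gamma$ be the centered Gaussian measure with covariance $(r^2/N)I_N$. Choose $\delta$ so that $\gamma\{\|v\|_L\le\delta\}=e^{-c_0q/2}$, and let $M=\lfloor e^{c_0q/8}\rfloor$. By standard Gaussian estimates, the complement of the shell $\{r/2\le\|v\|\le2r\}$ has measure $e^{-\Omega(N)}$, and so does every Euclidean ball of radius $r/2$. Since $N\ge q^2$, these bounds still tend to zero after multiplication by $e^{O(q)}$.

\emph{The random set.} Let $B_0$ consist of $M$ independent points from $\gamma$ conditioned on $\|v\|_L\le\delta$. Its $L$-diameter is at most $2\delta$. With probability $1-o(1)$, its points lie in the shell, its Euclidean distances lie in $[r/2,4r]$, and the conclusion of Lemma \ref{lem:random} holds. Here the lemma is applied with $\Gamma=e^{c_0q/2}$. Fix such a set.

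\emph{The polynomial set.} Let $U_0$ consist of $M$ points of $U$. Let $A_0=GU_0$, where $G$ is an $N\times N$ matrix with independent centered Gaussian entries of variance $r^2/N$. Distinct $w,w'\in U_0$ satisfy $1\le\|w-w'\|\le2$, and $G(w-w')/\|w-w'\|$ has law $\gamma$. Since $M^2e^{-c_0q/2}\to0$, with probability $1-o(1)$ all the $L$-distances in $A_0$ exceed $\delta$ and all the Euclidean distances lie in $[r/2,4r]$. With probability $1-o(1)$, the spectral norm of $G$ is also at most $3r$. Fix such a matrix. Applying $G/r$ to the estimators of Lemma \ref{lem:poly} gives $3$-estimators for $A_0$ with the same number of bits.

\emph{Matching the distances.} By \eqref{eq:john}, in both sets the ratio of any two positive $L$-distances is at most $8\sqrt{2N}$. Lemma \ref{lem:ramsey} gives subsets $A_1\subset A_0$ and $B\subset B_0$ of a common size $M'\ge2$ with $\ln M'\gtrsim q/\log N$. Their $L$-distances lie in $(\Delta_1/4,\Delta_1]$ and $(\Delta/4,\Delta]$, respectively. We have $\Delta_1>\delta$ and $\Delta/4<2\delta$, so $\Delta/\Delta_1<8$.

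Let $A=(\Delta/\Delta_1)A_1$. Its distances lie in $(\Delta/4,\Delta]$. It has a $(24,(2t+D+1)\log q)$-compressor, so $\ADL(A)\lesssim(t+D)\log q$. On the other hand, since $\log^2N=o(q)$, Lemma \ref{lem:random} gives
\[
\ADL^*(B)\ge\frac12\ln\frac{M'}{4N}\gtrsim\frac q{\log N}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonprivate}}

\begin{proof}
Let $r=d^{1/6}$. Let $B$ consist of $M=\lfloor e^{c_0r^2}\rfloor$ independent points from the centered Gaussian measure $\gamma$ with covariance $(r^2/d)I_d$. With probability $1-o(1)$ their norms lie in $[r/2,2r]$, and Lemma \ref{lem:random} with $N=d$ gives $\ADL(B)\gtrsim d^{1/3}$.

For $y\in\YY_0$ let $\mu_y=\E_{h\sim\gamma}\ell(h,y)$. Call $h$ \emph{exceptional} for $y$ if $|\ell(h,y)-\mu_y|>1/r$. By Gaussian concentration, this has probability at most $2e^{-d/(2r^4)}=2e^{-r^2/2}\le1/M$. Let $R=\lceil d^b\rceil$. The probability that some $y\in\YY_0$ has $R$ exceptional points in $B$ is at most $e^R/R!=o(1)$. Fix $B$ for which this does not happen and for which the conclusions of the previous paragraph hold.

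Consider labels $y_1,\ldots,y_s$ with approximations $y_1',\ldots,y_s'\in\YY_0$. The Rademacher complexity of the loss class on this sample equals that of the vectors $(\ell(h,y_i)-\mu_{y_i'})_{i\le s}$, $h\in B$. At most $Rs$ points are exceptional for some $y_i'$, and their vectors have entries bounded by $1$. The other vectors have entries bounded by $1/r+1/d\le2/r$. Add the zero vector to each of the two groups, and bound the overall maximum by the sum of the two maxima. By Massart's finite class lemma, the Rademacher complexity is at most
\[
\sqrt{\frac{2\ln(Rs+1)}s}+\frac2r\sqrt{\frac{2\ln(M+1)}s}\lesssim\sqrt{\frac{b\log(ds)}s}.
\]
The theorem follows by symmetrization.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLMN05} Y. Bartal, N. Linial, M. Mendel and A. Naor. On metric Ramsey-type phenomena. \emph{Annals of Mathematics}, 162, 2005.

\bibitem{BF90} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

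\bibitem{BNS19} A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem{BR11} M. Braverman and A. Rao. Information equals amortized communication. In \emph{FOCS}, 2011.

\bibitem{CSWY01} A. Chakrabarti, Y. Shi, A. Wirth and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In \emph{FOCS}, 2001.

\bibitem{CLRS25} F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.

\bibitem{DG19} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019. arXiv:1910.05697.

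\bibitem{DG24} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024. arXiv:2211.09634.

\bibitem{DK22} A. Daniely and G. Katzhendler. Approximate description length, covering numbers, and VC dimension. arXiv:2209.12882, 2022.

\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FX15} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44, 2015. arXiv:1402.6278.

\bibitem{Golowich21} N. Golowich. Differentially private nonparametric regression under a growth condition. In \emph{COLT}, 2021. arXiv:2111.12786.

\bibitem{HJMR10} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56, 2010.

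\bibitem{HW87} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2, 1987.

\bibitem{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{Maurey74} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.

\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{Newman91} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39, 1991.

\bibitem{Shamir26} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\end{thebibliography}
\end{document}
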